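# HOW MANY PARAMETERS DOES STABLE LEARNING NEED?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how many parameters a decision maker needs to settle on a nearly optimal action when he knows only that a stationary environment with finitely many outcomes lies in a given compact set. An algorithm is a stochastic approximation with continuously differentiable mean dynamics, whose entire memory is $k$ parameters. From every initial forecast, it must converge to a linearly stable equilibrium that loses less than $\epsilon$. For $k\ge2$, such an algorithm exists if and only if $m\le k(k+3)/2$, where $m$ is the number of moment conditions needed to *verify* that an action loses less than $\epsilon$. In particular, for $\epsilon\le1/2$, $k\ge2$ parameters can handle $K$ Bernoulli arms exactly when $K\le(k+1)(k+2)/2$. A monopolist who meets one buyer per period, with an arbitrary distribution of valuations on $[0,1]$, needs $\Theta(\epsilon^{-1/2})$ parameters. If his forecast need not converge, two suffice: with high probability, a satisficing rule with time-varying coefficients earns the monopoly profit at the minimax rate, up to a logarithmic factor.

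**KEYWORDS.** Learning, Underspecification, Complexity cost, E-stability, Stochastic approximation, Moment conditions, Satisficing

## 1. INTRODUCTION

This paper studies a decision maker who does not know how his actions affect outcomes, and who wants to learn a nearly optimal action while keeping track of as few numbers as possible. Cho and Libgober (2025) pose this problem for a monopolist who, as in Rubinstein (1986), cares first about profit and then about complexity. Their algorithm learns the monopoly price by recursively fitting a line to a non-linear demand curve, provided that valuations have an increasing hazard rate and a Lipschitz density. They close by asking when a small model can do the same in a general decision problem. Their answer presumes that the first-order approach is valid and that the estimates converge. We seek the exact number of parameters, without either presumption.

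We work with the recursive algorithms of the adaptive learning literature (Marcet and Sargent (1989), Evans and Honkapohja (2001)). The algorithm remembers a vector of $k$ parameters and nothing else. It revises the vector by a fixed rule, using the current observation and a vanishing gain. We require convergence to an E-stable equilibrium at which the decision maker loses less than $\epsilon$, whatever the environment and the initial forecast.

The answer depends on a static quantity. Suppose that an adviser knows the environment and wants to convince the decision maker that some action loses less than $\epsilon$. She may point to moment equalities and one moment inequality. Let $m$ be the number of conditions she needs in the worst case. Our main result is that, for a compact set of environments and $k\ge2$, stable learning with $k$ parameters is possible if and only if
$$m\le\frac{k(k+3)}2 .$$

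An equilibrium solves $k$ equations, so one might expect that about $m$ parameters are needed. The correct number is about $\sqrt{2m}$, because stability is itself a specification test. The Jacobian of the learning dynamics depends on the environment, and its stability can test $k(k+1)/2$ further conditions that are never estimated. No algorithm can extract more than this.

The theorem shows what lies behind the two parameters of Cho and Libgober (2025). Under their assumptions, the first-order condition verifies optimality and $m\le2$. Suppose that one buyer arrives per period. If we drop the increasing hazard rate (and the Lipschitz constant is not too small), the number of parameters is of order $\epsilon^{-1/4}$. If we drop smoothness as well, it is of order $\epsilon^{-1/2}$. With two or more independent buyers per period, two parameters suffice for every distribution, but only if the updating rule is non-linear in sales.

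Our second result shows that a monopolist who gives up convergence escapes these bounds. He keeps a price and an aspiration level, equal to his average past profit plus a shrinking margin. He cuts the price in proportion to any shortfall, raises it in proportion to any surplus, and wraps around at the ends of the price range. With high probability, his regret is $O(T^{2/3}\log^{1/3}T)$ against every distribution on $[0,1]$. The same rule is minimax optimal, up to logarithms, for finitely many arms and for Lipschitz payoffs in any dimension.

Besbes and Zeevi (2015) showed earlier that a linear model can locate the monopoly price under regularity conditions. Both their result and that of Cho and Libgober (2025) concern a particular algorithm. We are not aware of an earlier necessary and sufficient condition on the number of parameters.

Measuring complexity by the dimension needed for verification goes back to the theory of message spaces (Mount and Reiter (1974)). There, local stability is an additional burden on the designer (Williams (1985), Jordan (1987)). Our $m$ is an approximate version of the identification complexity of Frongillo and Kash (2021), and our lower bounds on $m$ use a dimension count familiar from that literature. Ramaswamy and Agarwal (2016) show that a convex loss needs $K-1$ dimensions to select the likeliest of $K$ labels, and Dearborn and Frongillo (2020) show that no finite-dimensional identifiable report elicits the mode. These static bounds make no use of selection by stability. The observation that two samples can reduce dimension is due to Casalaina-Martin, Frongillo, Morgan, and Waggoner (2017).

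Our construction borrows two ideas. The first is to retain a model until a test rejects it (Ashby (1952), Foster and Young (2003), Cho and Kasa (2015)). The second is the count of symmetric matrices behind the square-root rank bounds in semidefinite programming (Pataki (1998), Boumal, Voroninski, and Bandeira (2016)). The probabilistic lemmas are variants of standard arguments (Pemantle (1990), Benaïm (1999)). We prove them because we need uniformity and must cover degenerate equilibria.

The satisficing rule descends from Simon (1955). Gilboa and Schmeidler (1996) obtain optimal choices from realistic but ambitious aspirations, keeping one score for each action. Bandit algorithms with little memory are known (Liau, Price, Song, and Yang (2018), Zhu and Huang (2025), Lyu and Huang (2026)). Our second result is therefore about the form of the rule, a pair of linear recursions, and not about the number of bits it stores.

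Section 2 sets up the model and states the results. Section 3 builds the algorithms, and Section 4 explains informally why they work. Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2. DESCRIPTION

**2.1. Environment.** In period $t=1,2,\ldots$, the decision maker chooses an action $p_t$ from a measurable space $P$. He observes an outcome $y_t$ in a finite set $Y$ and receives $u_t=u(p_t,y_t)\in[0,1]$. Given the past and $p_t$, the outcome is drawn from $Q(\cdot\mid p_t)$. We call $Q$ the environment. All functions are measurable. For a mixed action $\sigma$, define the expected payoff, the value and the loss by
$$R_Q(p)=\sum_yu(p,y)Q(y\mid p),\qquad V(Q)=\sup_pR_Q(p),\qquad L(\sigma,Q)=V(Q)-\int R_Q\,d\sigma .$$

The decision maker knows only that $Q$ belongs to a set $\mathcal Q$. A *moment* is a function of the form
$$Q\mapsto\int\sum_y\varphi(p,y)Q(y\mid p)\,\nu(dp),\tag{2.1}$$
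where $\varphi$ is bounded and $\nu$ is a mixed action. Finitely many moments can be written with a common $\nu$, namely the average of their measures. Hence moments form a vector space. A *statistic* is a uniform limit of moments on $\mathcal Q$. Taking limits admits objects such as marginal revenue.

**Assumption 2.1.** *$\mathcal Q$ is compact in some topology in which $V$ and all moments are continuous.*

**Example 2.2.** There are $K\ge2$ actions, called arms. Arm $i$ pays 1 with probability $\mu_i$ and 0 otherwise, and $\mathcal Q=[0,1]^K$.

**Example 2.3.** A monopolist posts $p\in[0,1]$ to $N$ buyers, who buy independently with probability $D(p)$. The outcome $y$ is the fraction who buy, and $u=py$. We consider three sets of demand curves.

- $\mathcal D$ contains all non-increasing $D:[0,1]\to[0,1]$. It allows any distribution of valuations and any tie-breaking.
- $\mathcal D^\eta\subset\mathcal D$ contains the curves with $D(0)=1$, $D(1)=0$ and an $\eta$-Lipschitz derivative.
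- $\mathcal F^\eta\subset\mathcal D^\eta$ contains the log-concave curves, that is, those with an increasing hazard rate. This is the case of Cho and Libgober (2025).

Both examples satisfy Assumption 2.1 under pointwise convergence. In particular, $\mathcal D$ is the Helly space, which is compact and first countable, and the other two sets are closed in it. Moments are continuous by dominated convergence. The value is continuous because it is within $1/n$ of the best revenue on the grid $\{j/n\}$.

**2.2. Algorithms.** The memory of an algorithm is a *forecast* $\beta_t$ in a compact convex set $\mathcal B\subset\mathbb R^k$. Each period, the algorithm draws an i.i.d. private signal $\xi_t$, plays $p_t=\alpha(\beta_t,\xi_t)$, and sets
$$\beta_{t+1}=\beta_t+a_t\psi(\beta_t,\xi_t,y_t),\qquad a_t=(t+t_0)^{-\omega},\tag{2.2}$$
if the right-hand side is in $\mathcal B$. Otherwise the forecast is reset to a fixed $\beta^\circ\in\mathcal B$.

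Let $\sigma(\beta)$ be the distribution of $\alpha(\beta,\xi)$. The *mean dynamics* is $\dot\beta=g_Q(\beta)$, where $g_Q(\beta)=\mathbb E\psi(\beta,\xi,y)$ and $y$ is drawn from $Q(\cdot\mid\alpha(\beta,\xi))$.

**Definition 2.4.** *An algorithm with $k$ parameters is a recursion (2.2) in which $\omega\in(0,1]$, $\psi$ is bounded, and the Jacobian $J_Q(\beta)$ of $g_Q$ exists on the interior of $\mathcal B$ and is continuous in $(Q,\beta)$.*

The algorithm of Cho and Libgober (2025) has this form with $k=2$. Unlike them, we leave the behavior rule $\alpha$ free, and we do not require that $\beta$ describe a demand curve.

**2.3. Stable Learning.** An *equilibrium* under $Q$ is an interior $\beta$ with $g_Q(\beta)=0$. The data generated by such a forecast give no reason, on average, to revise it. The equilibrium is *stable* (or E-stable) if all eigenvalues of $J_Q(\beta)$ have negative real parts.

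**Definition 2.5.** *An algorithm stably learns $\mathcal Q$ within $\epsilon$ if the following holds for all sufficiently large $t_0$. For every $Q\in\mathcal Q$ and $\beta_1\in\mathcal B$, almost surely, $\beta_t$ converges to a stable equilibrium $\beta_\infty$ with $L(\sigma(\beta_\infty),Q)<\epsilon$.*

We call an algorithm *$\epsilon$ dominant* if there is $\underline\delta<1$ such that
$$(1-\delta)\,\mathbb E\sum_{t\ge1}\delta^{t-1}u_t\ge V(Q)-\epsilon\qquad\forall\delta\in(\underline\delta,1),\ \forall Q\in\mathcal Q .$$

**2.4. Verification.** The next definition involves no dynamics.

**Definition 2.6.** *$m_\epsilon(\mathcal Q)$ is the least $m\ge1$ with the following property. For every $Q\in\mathcal Q$, there are a mixed action $\sigma$ and statistics $s_1,\ldots,s_m$ such that $Q$ satisfies*
$$s_1=\cdots=s_{m-1}=0,\qquad s_m<0,\tag{2.3}$$
*and every $Q'\in\mathcal Q$ satisfying (2.3) has $L(\sigma,Q')<\epsilon$.*

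Constants are statistics, so any of the conditions may be vacuous.

**2.5. Main Result.**

**Theorem 2.7.** *Suppose that Assumption 2.1 holds, and let $\epsilon>0$.*

1. *If an algorithm with $k\ge1$ parameters stably learns $\mathcal Q$ within $\epsilon$, then $m_\epsilon(\mathcal Q)\le k(k+3)/2$.*
2. *If $k\ge2$ and $m_\epsilon(\mathcal Q)\le k(k+3)/2$, then some algorithm with $k$ parameters stably learns $\mathcal Q$ within $\epsilon$. For every large $t_0$, it is also $\epsilon$ dominant from every initial forecast.*

*Proof.* See Appendix A. □

Let $k_\epsilon(\mathcal Q)$ be the least $k\ge2$ for which stable learning within $\epsilon$ is possible. The theorem says that
$$k_\epsilon(\mathcal Q)=\max\left\{2,\ \left\lceil\frac{\sqrt{8m_\epsilon(\mathcal Q)+9}-3}{2}\right\rceil\right\}.$$

**Corollary 2.8.**

1. *In Example 2.2, let $\epsilon\le1/2$ and $k\ge2$. Stable learning with $k$ parameters is possible if and only if $K\le(k+1)(k+2)/2$.*
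2. *In Example 2.3, let $N=1$ and fix $\eta\ge17$. As $\epsilon\to0$,*
$$k_\epsilon(\mathcal F^\eta)=2,\qquad k_\epsilon(\mathcal D^\eta)=\Theta(\epsilon^{-1/4}),\qquad k_\epsilon(\mathcal D)=\Theta(\epsilon^{-1/2}).$$
3. *In Example 2.3, let $N\ge2$. Then $k_\epsilon(\mathcal D)=2$ for every $\epsilon>0$. The lower bounds for $\mathcal D^\eta$ and $\mathcal D$ in part 2 still apply to algorithms in which $\psi$ is affine in $y$.*

*Proof.* See Appendix B. □

Thus two parameters can stably learn six arms but not seven, and a hundred parameters can stably learn 5,151.

**2.6. Learning without Convergence.** A *tour* is a map $\mathsf p:\mathbb R\to P$ with period 1. Let $\kappa\in(0,1]$ and $d\ge0$. The tour has *type $(\kappa,d)$* if, for all $Q\in\mathcal Q$ and $x\in(0,1]$, we have $R_Q(\mathsf p(\theta))\ge V(Q)-x$ on some open interval of length $\kappa x^d$.

- For $\mathcal D$, the markdown $\mathsf p(\theta)=1-\theta$ on $[0,1)$ has type $(1/2,1)$. Indeed, choose a price whose revenue is within $x/2$ of $V$. Cutting it by at most $x/2$ loses at most $x/2$ more. If this price is below $x/2$, then $V\le x$ and any interval will do.
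- For $K$ arms, giving each arm an interval of length $1/K$ yields type $(1/K,0)$.
- For expected payoffs that are 1-Lipschitz in the sup norm on $[0,1]^d$, Hilbert's curve has type $(2^{-d},d)$. Each dyadic cube is the image of an interval whose length is the cube's volume.

**Theorem 2.9.** *Suppose that $\mathcal Q$ has a tour of type $(\kappa,d)$, and consider the two-parameter rule (3.6) below.*

1. *Let $e_t=e\in(0,1/20]$ and $a_t=(t+t_0)^{-\omega}$, with $t_0\ge0$ and $\omega\in(0,1)$. For every $Q\in\mathcal Q$ and every initial condition, almost surely,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^Tu_t\ge V(Q)-24e .$$
2. *Let $\lambda\in(0,1)$, and use the coefficients and initial condition in (3.7). For every $Q\in\mathcal Q$, with probability at least $1-\lambda$,*
$$\frac1T\sum_{t=1}^Tu_t\ge V(Q)-136\left(\frac{\log(T/\lambda)}{\kappa T}\right)^{\frac1{d+2}}\qquad\forall T\ge3 .$$

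*Proof.* See Appendix C. □

The rule in part 2 is $\epsilon$ dominant for every $\epsilon>\lambda$. In the three examples, its regret over $T$ periods is of order $T^{2/3}$, $\sqrt{KT}$ and $T^{(d+1)/(d+2)}$, up to logarithms. Even with unlimited memory, the worst-case expected regret is at least of these orders. See, respectively, Kleinberg and Leighton (2003) for one buyer per period, Auer, Cesa-Bianchi, Freund, and Schapire (2002) for $T\ge K$, and Bubeck, Munos, Stoltz, and Szepesvári (2011).

## 3. CONSTRUCTION

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B(\beta,r)$ for a closed ball.

**3.1. Tests.** A *test* consists of a mixed action $\sigma$, a vector $b(Q)\in\mathbb R^k$ of moments, and a symmetric $k\times k$ matrix $A(Q)$ of moments. The test *accepts* $Q$ if $A(Q)$ is negative definite and $b(Q)+A(Q)x=0$ for some $|x|<1$. Otherwise it *rejects* $Q$.

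**Lemma 3.1.** *Suppose that Assumption 2.1 holds and $m_\epsilon(\mathcal Q)\le k(k+3)/2$. There are $\zeta\in(0,1)$ and tests $(\sigma_i,b_i,A_i)$, $i=1,\ldots,M$, such that for every $Q\in\mathcal Q$:*

(a) *some test $j$ has $|b_j(Q)|<1/20$ and $\|A_j(Q)+I\|<1/2$;*

(b) *if test $i$ accepts $Q$, then $L(\sigma_i,Q)\le\epsilon-2\zeta$.*

*Proof.* See Section A.3. □

**3.2. The Stable Algorithm.** Place test $i$ at $c_i=(10i,0,\ldots,0)$. Let $\mathcal B=B(0,10M+10)$, $\beta^\circ=0$ and $\omega=1/4$. Write all moments in the tests in the form (2.1) with a common $\nu$.

With probability $1-\zeta$, the algorithm plays $\sigma_i$, where $c_i$ is the center nearest to $\beta_t$ (ties go to the lower index). With probability $\zeta$, it experiments by drawing $p_t$ from $\nu$. Each moment has a bounded unbiased one-period estimate, equal to $\varphi(p_t,y_t)/\zeta$ after an experiment and to 0 otherwise. Denote the estimates by $\hat b_{i,t}$ and $\hat A_{i,t}$. They are used once and are not stored.

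Let $\chi:\mathbb R^k\to[0,1]$ be smooth, positive exactly on the open unit ball, and equal to 1 on $B(0,1/2)$. Let $z_t$ be uniform on $\{-1,1\}^k$, independently of everything else. The updating term is
$$\psi_t=z_t+\sum_{i=1}^M\chi(\beta_t-c_i)\left[\hat b_{i,t}+\hat A_{i,t}(\beta_t-c_i)\right].\tag{3.4}$$
The mean dynamics is therefore
$$g_Q(\beta)=\sum_{i=1}^M\chi(\beta-c_i)\left[b_i(Q)+A_i(Q)(\beta-c_i)\right],\tag{3.5}$$
which satisfies Definition 2.4.

**3.3. The Satisficing Rule.** The state is a position $\theta_t$, which matters only modulo 1, and an aspiration $v_t\in[0,2]$. The decision maker plays $\mathsf p(\theta_t)$ and sets
$$\theta_{t+1}=\theta_t+a_t(v_t-u_t),\qquad v_{t+1}=v_t+a_te_t(u_t+20e_t-v_t).\tag{3.6}$$

For part 2 of Theorem 2.9, let $x_n=(\log(n/\lambda)/(\kappa n))^{1/(d+2)}$, and let $n_0$ be the least $n\ge3$ with $x_n\le1/20$. With $n=t+n_0-1$, set
$$e_t=x_n,\qquad a_t=\frac1{nx_n},\qquad(\theta_1,v_1)=(0,1).\tag{3.7}$$
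In both parts, $a_te_t\le1$ and $20e_t\le1$, so $v_t$ stays in $[0,2]$.

## 4. HEURISTICS

**4.1. What Stability Can Reveal.** Suppose that the algorithm rests at a stable equilibrium. Some quadratic Lyapunov function decreases near it. Now change the environment while holding fixed the $k$ equilibrium conditions and the rate of decrease of this function. That rate is a quadratic form, with $k(k+1)/2$ coefficients. The equilibrium is still stable, so the algorithm can still be trapped there, and its action must still be nearly optimal. These $k(k+3)/2$ conditions therefore verify the action.

**4.2. Instability as a Test.** Conversely, arrange the errors in the moment equalities as a symmetric matrix with trace zero. Unless all errors vanish, the matrix has a positive eigenvalue. Magnify it and use it in the Jacobian. Any appreciable error then expels the forecast, although the algorithm never finds out which condition failed.

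The expelled forecast wanders under the noise $z_t$ until a test accepts the environment. We need $k\ge2$ so that it can walk around the tests that reject. We choose a gain with $\sum a_t^2=\infty$ so that it leaves even a borderline equilibrium.

**4.3. Why Cycling Helps.** Under (3.6), the position moves forward where the payoff is below the aspiration and backward where it is above. If the aspiration is appreciably below $V$, the nearly optimal actions form a barrier that the position is unlikely to cross. The aspiration falls by $e_t$ per lap and otherwise creeps upward. It therefore cannot remain much below $V$. Since it is an average of past payoffs plus a small margin, neither can the average payoff.

With a constant margin, the mean dynamics has no equilibrium, because $R=v$ and $R=v-20e$ are incompatible. The argument of Section 4.1 has nothing to work on.

## 5. CONCLUDING REMARKS

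The saving in Theorem 2.7 comes from tolerating bad equilibria that are unstable. Suppose instead that an equilibrium exists in each environment and that every equilibrium, stable or not, loses less than $\epsilon$. Then the equations $g_Q(\beta)=0$ alone verify the action, so $k\ge m_\epsilon-1$. For $\mathcal D$ with one buyer, this is of order $1/\epsilon$, the size of a histogram of the demand curve.

The theorem also covers the general problem in Section 5 of Cho and Libgober (2025). Suppose that Assumption 2.1 holds, actions lie in $\mathbb R^n$, the gradients of $R_Q$ are equicontinuous, and the optimum is interior and characterized by the first-order condition. The $n$ partial derivatives are statistics, so $m_\epsilon\le n+1$, and $O(\sqrt n)$ parameters suffice for every $\epsilon$.

The results have three limits.

First, the lower bound concerns algorithms whose whole memory moves with the vanishing gain. It does not cover an algorithm that also stores the last observation, and that can thereby imitate two buyers. Such a memory never settles.

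Second, we count parameters, as Cho and Libgober (2025) do, and do not charge for the description of $\psi$ or for time. The number $M$ of tests may be enormous, and we claim no polynomial bound on the learning time of (3.4). We do not know whether the square-root law survives polynomial bounds on the learning time and on the Lipschitz constant of the rule.

Third, when $m_\epsilon\le2$, we do not decide whether one parameter is enough.

## APPENDIX A. PROOF OF THEOREM 2.7

**A.1. Preliminaries.** We write $\mathbb E_t$ for the expectation at the beginning of period $t$, and drop $Q$ when it is fixed. Statements conditional on a period also hold at stopping times, by conditioning on their value.

**Lemma A.1.** *Let $a_t>0$ be non-increasing. Let $I_t\in\{0,1\}$ be known at the beginning of period $t$, and $Z_t$ at its end. Suppose that whenever $I_t=1$, $Z_t$ conditionally lies in an interval of length $\ell$ and $\mathbb E_tZ_t\le-h<0$. Then for $w>0$, conditional on any history before period $s$,*
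$$\mathbb P\left(\exists n\ge s:\ \sum_{t=s}^na_tI_tZ_t\ge w\right)\le\exp\left(-\frac{8hw}{\ell^2a_s}\right).$$

*Proof.* Put $x=8h/(\ell^2a_s)$. By Hoeffding's lemma, for $t\ge s$,
$$\mathbb E_t\exp(xa_tI_tZ_t)\le\exp\left(I_t\left(-xa_th+x^2a_t^2\ell^2/8\right)\right)\le1 .$$
Apply the maximal inequality for non-negative supermartingales. □

**Lemma A.2.** *Consider (2.2), with any inner product on $\mathbb R^k$. Suppose that $|\psi|\le C$, $B(\beta^*,3r)\subset\mathcal B$, and*
$$(\beta-\beta^*)\cdot g(\beta)\le-c|\beta-\beta^*|^2\quad\text{on }B(\beta^*,2r),$$
*where $r,c>0$.*

1. *Almost surely, $\beta_t\to\beta^*$ if $\beta_t$ visits $B(\beta^*,r)$ infinitely often, or if it eventually stays in $B(\beta^*,2r)$.*
2. *If $\beta_t\in B(\beta^*,r)$ and $t+t_0$ exceeds a bound depending only on $(r,c,C,\omega)$, then with conditional probability at least $1/2$ the forecast never leaves $B(\beta^*,2r)$.*

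*Proof.* Fix $\rho\in(0,r]$. Let $W_t=|\beta_t-\beta^*|^2$ and $Z_t=(W_{t+1}-W_t)/a_t$, and let $I_t$ indicate that $\rho\le|\beta_t-\beta^*|\le2r$. Consider periods late enough that $a_tC\le\rho/3$ and $a_tC^2\le c\rho^2$. No reset then occurs from $B(\beta^*,2r)$. When $I_t=1$,
$$Z_t=2(\beta_t-\beta^*)\cdot\psi_t+a_t|\psi_t|^2,\qquad|Z_t|\le4rC+C^2,\qquad\mathbb E_tZ_t\le-c\rho^2 .$$

Suppose that the forecast passes from $B(\beta^*,\rho)$ to the outside of $B(\beta^*,2\rho)$, and that $s-1$ is its last period in the smaller ball. Then $W_s\le2\rho^2$, so $\sum_{t=s}^na_tI_tZ_t\ge2\rho^2$ for some $n$. By Lemma A.1, this has probability at most $\exp(-c'/a_s)$, where $c'>0$ depends only on $(\rho,r,c,C)$. These bounds are summable in $s$. Taking $\rho=r$ proves part 2. By the Borel–Cantelli lemma, there are almost surely finitely many passages for each $\rho=r/j$, $j\ge1$.

Next, apply Lemma A.1 to $Z_t+c\rho^2/2$ and let $w\to\infty$. The resulting partial sums are almost surely bounded above. Since $\sum a_t=\infty$ and $W_t\ge0$, we cannot have $I_t=1$ for all large $t$.

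Thus a forecast that visits $B(\beta^*,r)$ infinitely often eventually stays in $B(\beta^*,2r)$. A forecast that stays there visits $B(\beta^*,r/j)$ infinitely often, and so eventually stays in $B(\beta^*,2r/j)$, for every $j$. □

**A.2. Necessity.** Suppose that an algorithm with $k$ parameters stably learns $\mathcal Q$ within $\epsilon$. Fix $Q$. By Definition 2.5, there is a stable equilibrium $\beta^*$ under $Q$.

As functions of $Q'$, the coordinates of $g_{Q'}(\beta)$ are moments: take $\nu=\sigma(\beta)$ and $\varphi(p,y)=\mathbb E[\psi(\beta,\xi,y)\mid\alpha(\beta,\xi)=p]$ for each fixed $y$. The Jacobian is jointly continuous and $\mathcal Q$ is compact, so difference quotients at $\beta^*$ converge uniformly in $Q'$. Hence the entries of $J_{Q'}=J_{Q'}(\beta^*)$ are statistics.

By Lyapunov's theorem, there is a symmetric positive definite $H$ with $HJ_Q+J_Q^\top H=-I$. Define $G(Q')=HJ_{Q'}+J_{Q'}^\top H$, and consider the conditions
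$$g_{Q'}(\beta^*)=0,\qquad G(Q')-\frac{\operatorname{tr}G(Q')}kI=0,\qquad\operatorname{tr}G(Q')<0.\tag{A.8}$$
Symmetric matrices with trace zero form a space of dimension $k(k+1)/2-1$. Thus (A.8) has the form (2.3) with $m=k(k+3)/2$, and $Q$ satisfies it.

Let $Q'\in\mathcal Q$ satisfy (A.8). Then $G(Q')=-cI$ for some $c>0$, and
$$x^\top Hg_{Q'}(\beta^*+x)=-\frac c2|x|^2+o(|x|^2).$$
Lemma A.2 applies under $Q'$, with the inner product defined by $H$ and a small $r$. If $\beta_1=\beta^*$ and $t_0$ is large, then $\beta_t\to\beta^*$ with probability at least $1/2$. Definition 2.5 forces $L(\sigma(\beta^*),Q')<\epsilon$. This proves part 1.

**A.3. Proof of Lemma 3.1.** Fix $Q^\circ\in\mathcal Q$, with $\sigma$ and statistics as in Definition 2.6. By adding vacuous equalities, assume that $m=k(k+3)/2$. Arrange $k$ of the equality statistics as a vector $s(Q)$. Use the remaining $k(k+1)/2-1$ as coordinates of a symmetric matrix $S(Q)$ with trace zero. Rescale $s_m$ so that $s_m(Q^\circ)=-2$.

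For $\Lambda>20$, choose a vector $b$ and a symmetric matrix $A$ of moments such that, on $\mathcal Q$,
$$|b-\Lambda s|\le1/\Lambda,\qquad\|A-\Lambda S-(s_m+1)I\|\le1/\Lambda.\tag{A.9}$$
The inequalities in (a) hold at $Q^\circ$, and by continuity in a neighborhood of it.

Suppose that $(\sigma,b,A)$ accepts $Q$. Since $\operatorname{tr}A<0$ and $\operatorname{tr}S=0$, (A.9) gives $s_m(Q)\le-1/2$. Since $A$ is negative definite and $b=-Ax$ with $|x|<1$,
$$|b|\le\|A\|\le|\operatorname{tr}A|\le k\left(\sup_{\mathcal Q}|s_m|+2\right).$$
By (A.9) again, there is $C_1$, independent of $\Lambda$ and $Q$, such that $Q$ belongs to
$$\mathcal K_\Lambda=\left\{|s|\le C_1/\Lambda,\ \|S\|\le C_1/\Lambda,\ s_m\le-1/2\right\}.$$

These closed sets decrease as $\Lambda$ grows. Their intersection satisfies (2.3), and so misses the closed set $\{L(\sigma,\cdot)\ge\epsilon\}$. By compactness, $\max_{\mathcal K_\Lambda}L(\sigma,\cdot)<\epsilon$ for some $\Lambda$. Fix such a $\Lambda$.

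We now have a test and a neighborhood for each $Q^\circ$. Finitely many of the neighborhoods cover $\mathcal Q$, which gives (a). For the corresponding tests, (b) holds with a small common $\zeta$. □

**A.4. Movement of the Forecast.** Consider the algorithm of Section 3.2. There is $C$ such that, in every environment,
$$|\psi_t|\le C,\qquad\mathbb E_t(w\cdot\psi_t)^2\ge|w|^2\quad\forall w\in\mathbb R^k.\tag{A.10}$$
The second inequality holds because $z_t$ is independent of the other term in (3.4), with mean zero and covariance $I$. Take $t_0$ large enough that $a_1C\le1$.

Define the *duration* of a set of periods as the sum of $a_t^2$ over it. Since $\sum a_t^2=\infty$, a run of consecutive periods with finite duration ends. Let $U_i$ be the open ball of radius 2 around $c_i$.

**Lemma A.3.** *If test $i$ rejects $Q$, a stay in $U_i$ has conditional expected duration at most 25.*

*Proof.* Write $x=\beta-c_i$. We claim that there are a unit vector $w$ and a number $|l|\le2$ such that
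$$(w\cdot x-l)\,(w\cdot g(\beta))\ge0\quad\text{on }U_i .$$
Recall that $g$ vanishes on $U_i$ when $|x|\ge1$.

Suppose first that $b_i+A_ix$ has no zero with $|x|<1$. Its values on this ball form a convex set that misses the origin. By separation, $w\cdot(b_i+A_ix)\ge0$ on the ball for some unit $w$. Take $l=-2$.

Suppose instead that it has a zero $x^*$ in the ball. Since the test rejects, $A_i$ has a unit eigenvector $w$ with eigenvalue $\mu\ge0$. Then $w\cdot(b_i+A_ix)=\mu\,w\cdot(x-x^*)$. Take $l=w\cdot x^*$.

By the claim and (A.10), $(w\cdot(\beta_t-c_i)-l)^2$ increases in conditional expectation by at least $a_t^2$ while $\beta_t\in U_i$. It lies in $[0,25]$ up to and including the exit. Optional stopping completes the proof. □

**Lemma A.4.** *Fix $0<r<r'<r''$. Suppose that $(\beta-\bar\beta)\cdot g(\beta)\le0$ on $\mathcal B\cap B(\bar\beta,r'')$, and that $\beta_s\in B(\bar\beta,r')$. Stop with success when the forecast is in $B(\bar\beta,r)$ or has just been reset. Otherwise, stop with failure when it is outside $B(\bar\beta,r'')$.*

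*If $s+t_0\ge\bar t$, the conditional probability of success is at least $\gamma$, and the conditional expected duration is at most $C_2$. The positive constants $\bar t,\gamma,C_2$ depend only on $(r,r',r'',C,k)$.*

*Proof.* Let $f(\beta)=\exp(-\Lambda|\beta-\bar\beta|^2)$, with $\Lambda=C^2/r^2$. Before stopping, $\nabla f\cdot g\ge0$. By (A.10),
$$\mathbb E_t\left[\psi_t^\top\nabla^2f(\beta_t)\psi_t\right]\ge f(\beta_t)\left(4\Lambda^2r^2-2\Lambda C^2\right)\ge2\Lambda C^2\exp(-\Lambda r''^2).$$
The third derivatives of $f$ are bounded. For small $a_t$, Taylor's formula therefore gives
$$\mathbb E_tf(\beta_t+a_t\psi_t)\ge f(\beta_t)+ca_t^2$$
for a constant $c>0$. If a reset occurs, evaluate $f$ at the position before the reset.

Since $0\le f\le1$, optional stopping bounds the expected duration by $1/c$. In particular, the process stops almost surely. The expected final value of $f$ is at least $\exp(-\Lambda r'^2)$, and its value upon failure is at most $\exp(-\Lambda r''^2)$. Take $\gamma$ to be the difference. □

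**A.5. Convergence.** Fix $Q$, and let $j$ be as in Lemma 3.1(a). Test $j$ accepts $Q$, and $\beta_j^*=c_j-A_j^{-1}b_j$ is within $1/10$ of $c_j$. Let $\mathcal Z=\mathcal B\setminus\bigcup_iU_i$. By (3.5), $g$ vanishes within distance 1 of $\mathcal Z$.

Join any point of $\mathcal Z$ to the origin by a segment, and replace each chord through a ball $U_i$ by a shortest arc on its boundary. This is possible because $k\ge2$. The result is a path in $\mathcal Z$ whose length is bounded in terms of $M$. Join the origin to $c_j-(2,0,\ldots,0)$ in the same way. This second path stays at distance at least 8 from the boundary of $\mathcal B$.

An *attempt* starts from a forecast in $\mathcal Z$, proceeds through three stages, and ends at its first failure.

1. Mark points at most $1/4$ apart along the two paths, including their ends. Apply Lemma A.4 to the successive marks, with radii $(1/4,1/2,3/4)$. If a reset occurs along the first path, skip to the second. No reset can occur along the second.
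2. Apply Lemma A.4 with $\bar\beta=\beta_j^*$ and radii $(1/10,3,4)$. Its hypothesis holds because $g(\beta)=\chi(\beta-c_j)A_j(\beta-\beta_j^*)$ on $B(\beta_j^*,4)$. No reset can occur.
3. Continue while the forecast is in $B(\beta_j^*,1/5)$. Leaving this ball is a failure. On it, $\chi(\beta-c_j)=1$, so Lemma A.2 applies with $r=1/10$ and $c=1/2$.

The number of marks is bounded in terms of $M$. Hence there is $\gamma'>0$ such that, for large $t_0$, each attempt reaches stage 3 and never ends with conditional probability at least $\gamma'$. Neither $\gamma'$ nor the bound on $t_0$ depends on $Q$ or $\beta_1$.

In period 1 and after each failure, wait until the forecast is in $\mathcal Z$, and start a new attempt. Since steps have length at most 1, a non-empty wait is a single stay in some $U_i$. The expected number of attempts is at most $1/\gamma'$. Almost surely, therefore, either some stage 3 or some wait lasts forever. In the first case, $\beta_t\to\beta_j^*$ by Lemma A.2.

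Suppose that a wait in $U_i$ lasts forever. By Lemma A.3, we may assume that test $i$ accepts $Q$. Put $\beta_i^*=c_i-A_i^{-1}b_i$, and choose $r$ so small that $B(\beta_i^*,3r)$ lies in the open unit ball around $c_i$. Apply Lemma A.4 at every late period, with $\bar\beta=\beta_i^*$ and radii $(r,3,4)$. A forecast that stays in $U_i$ neither fails nor is reset, so it visits $B(\beta_i^*,r)$ infinitely often. Since $\chi(\cdot-c_i)$ is bounded away from zero on $B(\beta_i^*,2r)$, Lemma A.2 gives $\beta_t\to\beta_i^*$.

In either case, the limit is $\beta_i^*$ for an accepting test $i$. The Jacobian there is $\chi(\beta_i^*-c_i)A_i$, which is negative definite. The action is $(1-\zeta)\sigma_i+\zeta\nu$, whose loss is at most $\epsilon-\zeta$ by Lemma 3.1(b). Thus the algorithm stably learns $\mathcal Q$ within $\epsilon$.

**A.6. Dominance.** Call a period *bad* unless the forecast lies in $U_i$ for an accepting test $i$. Bad periods occur only in stages 1 and 2 and in waits at rejecting tests. By Lemmas A.3 and A.4 and the bound on the number of attempts, their expected total duration is at most a constant $C_3$, independent of $Q$ and $\beta_1$.

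The expected number of bad periods among the first $T$ is then at most $C_3/a_T^2=C_3\sqrt{T+t_0}$. In every other period, the expected loss is at most $\epsilon-\zeta$. Hence
$$\mathbb E\sum_{t=1}^Tu_t\ge T(V(Q)-\epsilon+\zeta)-C_3\sqrt{T+t_0}.$$
Multiply by $(1-\delta)^2\delta^{T-1}$ and sum over $T$. The discounted average payoff is at least $V(Q)-\epsilon+\zeta-O(\sqrt{1-\delta})$, uniformly in $Q$ and $\beta_1$. This proves part 2. □

## APPENDIX B. PROOF OF COROLLARY 2.8

By Theorem 2.7, it is enough to estimate $m_\epsilon$, except for the last claim of part 3.

**Lemma B.1.** *Suppose that $\mathcal Q$ contains environments $Q_x$, $x\in[-1,1]^n$, that depend affinely on $x$. If $V(Q_x)\ge V(Q_0)+\epsilon$ whenever $\max_jx_j=1$, then $m_\epsilon(\mathcal Q)\ge n-1$.*

*Proof.* Suppose that $m\le n-2$ statistics verify $\sigma$ at $Q_0$. These statistics and $\int R_{Q_x}d\sigma$ are at most $n-1$ affine functions of $x$. Some $x\ne0$ therefore leaves them all at their values at 0. Multiply $x$ by a scalar so that $\max_jx_j=\max_j|x_j|=1$. Then $Q_x$ satisfies (2.3), but $L(\sigma,Q_x)\ge\epsilon$. □

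**B.1. Arms.** Lemma B.1 with $\mu_j=(1+x_j)/2$ gives $m_\epsilon\ge K-1$. Conversely, suppose that arm 1 is best and arm 2 is second best under $\mu$. Arm 1 is verified by the $K-1$ conditions
$$\mu_i'-\mu_2'=\mu_i-\mu_2\quad(i\ge3),\qquad\mu_2'-\mu_1'<\epsilon .$$
Thus $m_\epsilon=K-1$, which gives part 1.

**B.2. Upper Bounds with One Buyer.** On $\mathcal F^\eta$, let $p^*\in(0,1)$ be optimal for the given curve. The marginal revenue $D(p^*)+p^*D'(p^*)$ is a statistic, because derivatives are uniformly Lipschitz. Revenue is log-concave, so zero marginal revenue and $D(p^*)>0$ verify that $p^*$ is optimal. Hence $m_\epsilon(\mathcal F^\eta)\le2$.

On the other two sets, use $n$ equalities to fix $D(j/n)$, $j=1,\ldots,n$. On $\mathcal D$, the best grid price loses at most $1/n$, so $m_\epsilon(\mathcal D)=O(1/\epsilon)$.

Two curves in $\mathcal D^\eta$ that agree on the grid differ by at most $\eta/(4n^2)$, by the error bound for linear interpolation. A price that is optimal for one loses at most $\eta/(2n^2)$ under the other. Hence $m_\epsilon(\mathcal D^\eta)=O(\epsilon^{-1/2})$.

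**B.3. Lower Bounds with One Buyer.** As in Kleinberg and Leighton (2003), we perturb a curve with flat revenue. Let
$$D_0(p)=\begin{cases}1-2p&p\le1/4,\\1/(8p)&1/4\le p\le1/2,\\(1-p)/2&p\ge1/2.\end{cases}$$
Its derivative is 16-Lipschitz and at most $-1/2$. Revenue attains its maximum $1/8$ throughout $[1/4,1/2]$. Divide this interval into $n$ equal cells. Let $D_x=D_0$ outside the interval, and on cell $j$ let
$$D_x(p)=D_0(p)+hx_j\sin^2\left(4\pi n(p-1/4)\right).$$

The perturbation has a derivative that is bounded by $4\pi nh$ and is $32\pi^2n^2h$-Lipschitz. Thus $D_x\in\mathcal D$ if $h=1/(8\pi n)$, and $D_x\in\mathcal D^{17}$ if $h=1/(32\pi^2n^2)$. If $x_j=1$, revenue at the midpoint of cell $j$ is at least $1/8+h/4$.

With one buyer, the environment is affine in $x$. Lemma B.1 yields
$$m_\epsilon(\mathcal D)\ge\left\lfloor(32\pi\epsilon)^{-1}\right\rfloor-1,\qquad m_\epsilon(\mathcal D^\eta)\ge\left\lfloor(128\pi^2\epsilon)^{-1/2}\right\rfloor-1 .$$
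This proves part 2.

**B.4. Several Buyers.** If $N\ge2$, then $y$ and $y(Ny-1)/(N-1)$ have expectations $D(p)$ and $D(p)^2$. For a given curve $D^\circ$,
$$s_1(D)=\sum_{j=1}^n\left(D(j/n)-D^\circ(j/n)\right)^2-\frac1{n^2}$$
is therefore a moment. If $s_1(D)<0$, the best grid price for $D^\circ$ loses at most $3/n$ under $D$. Taking $n>3/\epsilon$ gives $m_\epsilon(\mathcal D)=1$.

If $\psi$ is affine in $y$, then the statistics in (A.8) and the expected payoff are affine in $D$, for every $N$. The proof of Lemma B.1 applies to these statistics and the curves $D_x$. It gives the same lower bounds on $k(k+3)/2$ as in Section B.3. □

## APPENDIX C. PROOF OF THEOREM 2.9

**C.1. The Barrier.** Fix $Q$. In both parts, $a_t$ and $e_t$ are non-increasing. For $x\in(0,1]$, call period $t$ *$x$-modest* if $v_t\le V-2x$.

**Lemma C.1.** *There are events $E_s(x)$ with $\mathbb P(E_s(x))\le\exp(-4\kappa x^{d+1}/a_s)$ and the following property. Suppose that $2a_j\le\kappa x^d$, that periods $j,\ldots,n-1$ are $x$-modest, and that no $E_s(x)$ with $j<s<n$ occurs. Then*
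$$v_n\ge v_j-2e_j+20\sum_{t=j}^{n-1}a_te_t^2.\tag{C.11}$$

*Proof.* Let $\mathcal J$ be an open interval of length $w=\kappa x^d\le1$ on which the expected payoff is at least $V-x$. Let $I_t$ indicate that $t$ is $x$-modest and $\theta_t\in\mathcal J+\mathbb Z$. Define
$$E_s(x)=\left\{\exists i\ge s:\ \sum_{t=s}^ia_tI_t(v_t-u_t)\ge w/2\right\}.$$
Lemma A.1, with $\ell=1$ and $h=x$, gives the bound on its probability.

We claim that $\theta_i-\theta_j\le2$ for $j\le i\le n$. Otherwise, the position crosses an integer translate $(l,l+w)$ of $\mathcal J$ with $l\in[\theta_j,\theta_j+1)$. Let $i$ be the first period after $j$ with $\theta_i\ge l+w$, and let $s-1$ be the last earlier period with $\theta_{s-1}\le l$. Forward steps in modest periods are at most $a_j\le w/2$. Hence $\theta_s\le l+w/2$, $j<s<i$, and $I_t=1$ for $s\le t<i$. Then $E_s(x)$ occurs, a contradiction.

By (3.6),
$$v_{t+1}-v_t=-e_t(\theta_{t+1}-\theta_t)+20a_te_t^2 .$$
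Since $e_t$ is non-increasing, the claim and summation by parts give $\sum_{t=j}^{n-1}e_t(\theta_{t+1}-\theta_t)\le2e_j$. This proves (C.11). □

**C.2. Constant Margin.** Take $x=e$. By the Borel–Cantelli lemma, almost surely (C.11) holds along every run of modest periods after some date. Since $\sum a_t=\infty$, each such run ends. The aspiration changes by $o(1)$ per period, so late runs start from $v_j\ge V-2e-o(1)$. Therefore $\liminf v_t\ge V-4e$.

Summation by parts and $v_t\in[0,2]$ give
$$\left|\sum_{t=1}^T(u_t+20e-v_t)\right|=\left|\sum_{t=1}^T\frac{v_{t+1}-v_t}{ea_t}\right|\le\frac2{ea_T}=o(T).$$
Part 1 follows.

**C.3. Shrinking Margin.** Renumber the periods $n_0,n_0+1,\ldots$, so that $e_n=x_n$ and $a_n=1/(nx_n)$. For $n\ge3$, $x_n$ decreases and $nx_n$ increases. Moreover, $x_s\le(n/s)^{1/2}x_n$ for $3\le s\le n$. For $s\ge n_0$,
$$\frac{\kappa x_s^{d+1}}{a_s}=\log(s/\lambda)\ge1,\qquad\text{so that}\qquad a_s\le\frac{\kappa x_s^d}{20}\le\frac1{20}.$$
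The events $E_{s'}(x_s)$ with $s\ge n_0$ and $s<s'\le2s$ have total probability at most $\sum_{s\ge3}s(\lambda/s)^4\le\lambda$. Suppose that none of them occurs. We show by induction that
$$v_n\ge V-8x_n\qquad\forall n\ge n_0.\tag{C.12}$$

This holds at $n_0$, where $v_{n_0}=1$. For $n>n_0$, put $s=\max\{n_0,\lceil n/2\rceil\}$. Then $s<n\le2s$ and $x_s\le\sqrt2x_n$. Let $j\in[s,n]$ be the least index such that periods $j,\ldots,n-1$ are all $x_s$-modest. By Lemma C.1,
$$v_n\ge v_j-2x_s+20x_n\frac{n-j}n .$$

If $j>s$, period $j-1$ is not modest. The aspiration falls by at most $2a_sx_s\le x_s$ in that period, so $v_j\ge V-3x_s$. Hence $v_n\ge V-5\sqrt2x_n\ge V-8x_n$.

If $j=s$, period $s$ is modest, so $s\ne n_0$. Thus $s=\lceil n/2\rceil\le2n/3$, and the induction hypothesis gives
$$v_n\ge V-10\sqrt2x_n+\frac{20}3x_n\ge V-8x_n .$$
This proves (C.12).

The aspiration satisfies $tv_{t+1}=(t-1)v_t+u_t+20x_t$. Sum over the first $T$ periods, which end at $n=T+n_0-1$. Using (C.12) and $\sum_{t=n_0}^nx_t\le2nx_n$, we obtain
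$$\sum_{t=n_0}^nu_t=nv_{n+1}-(n_0-1)-20\sum_{t=n_0}^nx_t\ge TV-48nx_n-(n_0-1).$$

Since $x_3\ge3^{-1/2}$, we have $n_0>3$ and $x_{n_0-1}>1/20$. Hence $n_0-1\le20(n_0-1)x_{n_0-1}\le20nx_n$, and the total shortfall is at most $68nx_n$.

If $T\ge n_0$, then $T\le n\le2T$, and the shortfall is at most $136Tx_T$. If $3\le T<n_0$, then $x_T>1/20$ and the bound is trivial. This proves part 2. □
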